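# Influence maximization with budgets for vulnerable nodes: A dimension perspective

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization, Vulnerable nodes, Approximation algorithms

## Abstract

A viral campaign should reach many users, but few of those whom it could harm. We study the problem of selecting $k=n^\kappa$ seeds in a network of $n$ nodes, when every vulnerable node or group of vulnerable nodes has its own budget on the expected harm. The budgets must be at least inverse polynomial, and each node may belong to a bounded number of groups. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that attains a $1-1/e-\varepsilon$ fraction of the optimal spread and exceeds each budget by a factor $O(n^{\min\{3/10,\,\kappa-\kappa^2/2\}+\varepsilon})$. The same factor follows for the additively smoothed ratio (*ASR*) of Chen, Loukides, Pissis and Chan, provided that the smoothing constant is at least inverse polynomial. Their guarantee is linear in $n$ in the worst case.

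For independent cascades with a constant deadline and out-degrees $n^{o(1)}$, the exponent improves to $1/4$, and to $\kappa(1-\kappa)$ when $\kappa\le 1/2$. These two exponents are optimal under the Hypergraph Dense versus Random conjecture. For general networks, the gap between $1/4$ and $3/10$ remains open.

## 1. Introduction

An organization that promotes a product in a social network recruits a few users, the *seeds*, and relies on them to influence others [2]. Some users may be harmed by the product. Chen, Loukides, Pissis and Chan [1] call these users *vulnerable*. They ask for at most $k$ seeds that maximize a smoothed ratio, *ASR*, between the spread to non-vulnerable users and the spread to vulnerable users. They show that this is NP-hard, and they give an algorithm whose factor can be as large as the number of vulnerable users. They also point to two further needs: limiting the activation probability of each vulnerable user, and handling time-aware diffusion.

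How well can such problems be approximated? The difficulty is that many seeds may reach the same few vulnerable users, so that a good seed-set can consist of seeds that all look poor in isolation. Methods for general submodular functions stop at a factor of about $\sqrt n$ [4–6]. Better factors are known for Red-Blue Set Cover [8], but that problem has a single harm budget and no limit on the number of seeds.

**Contribution.** Our results are as follows. The precise assumptions are given in Section 3.

*(1) General networks.* We find at most $k$ seeds that keep the classical $1-1/e-\varepsilon$ guarantee on the spread and respect all harm budgets simultaneously, up to a factor $O(n^{3/10+\varepsilon})$. For instance, one may bound both the total harm and the activation probability of every vulnerable node. The budgets must be at least inverse polynomial. The result holds for every samplable live-edge model, including time-aware ones, and it yields the same factor for *ASR*.

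*(2) Local diffusion.* For independent cascades with a constant deadline and out-degrees $n^{o(1)}$, the factor becomes $O(n^{1/4+\varepsilon})$. It is $O(n^{\kappa(1-\kappa)+\varepsilon})$ for $k=n^\kappa\le\sqrt n$.

*(3) A matching lower bound.* Under the Hypergraph Dense versus Random conjecture [7], the exponents in (2) cannot be improved, even for *ASR* with one step of deterministic diffusion.

*(4) Technique.* We compare two description lengths of a seed, one that uses only the input and one that may also consult the optimal solution. The comparison produces a single hierarchy of clusters that serves all budgets at once, and it reduces the analysis to linear inequalities. The proof uses compactness. Hence the running time is polynomial for each fixed $\varepsilon$, but we obtain no explicit bound on its degree.

**Paper organization.** Section 2 gives the background, and Section 3 states the problems and results. Section 4 proves the main inequality, and Section 5 turns it into an algorithm for set systems. Section 6 applies the algorithm to networks. Section 7 proves the lower bound. Sections 8 and 9 contain related work and concluding remarks.

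## 2. Preliminaries

### 2.1. Diffusion models

The network is a directed graph with $n$ nodes, partitioned into the non-vulnerable nodes $\mathcal N$ and the vulnerable nodes $\mathcal V$. Seeds are selected from $\mathcal N$. A *samplable live-edge model* is a random family of node sets $(\Gamma(u))_{u\in\mathcal N}$, with $u\in\Gamma(u)$, that can be sampled in polynomial time. The spread of a seed-set $S$ over a node set $X$ is
$$\sigma_X(S)=\mathbb E\,\Big|X\cap\bigcup_{u\in S}\Gamma(u)\Big|.$$

In the independent cascade (IC) model, each edge is live independently with its own probability, and $\Gamma(u)$ is the set of nodes reachable from $u$ along live edges [2]. With *deadline* $T$, only paths of at most $T$ edges count. The linear threshold model [2] and models with random delays [17] are further examples.

### 2.2. Coarse dimension

Consider a sequence of finite relational structures. Each comes with a number $n$ and has size $n^{O(1)}$, and $n\to\infty$ along the sequence. Let $\mathcal L$ be first-order logic over some of the relations, extended by the quantifiers "there are at least $n^e$ tuples $x$ such that …" for rational $e$. We also allow one further counting threshold, supplied with each structure. Let $\mathcal L^+$ be the same logic over all the relations. A fixed formula can be evaluated in polynomial time.

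Fix a non-principal ultrafilter and form the ultraproduct, regarding each formula as a relation. We use two standard facts.

- A sentence holds in the ultraproduct if and only if it holds in almost all structures, in the sense of the ultrafilter (Łoś's theorem).
- A countable family of definable sets with the finite intersection property has a common point (*saturation*). Equivalently, a countable cover of a definable set by definable sets has a finite subcover.

A definable set $X$ has *dimension* $\dim X=\lim\log_n|X|$, where the limit is along the ultrafilter. For finite tuples $x,w$ of the ultraproduct, let
$$d(x\mid w)=\inf\{\dim X:\ x\in X,\ X\text{ is }\mathcal L\text{-definable with parameters }w\}.$$
Define $d^+$ in the same way from $\mathcal L^+$. Clearly $0\le d^+\le d$, and adding parameters increases neither. We write $x'\equiv_w x$ if $x'$ and $x$ satisfy the same $\mathcal L$-formulas with parameters $w$, and we write $x'\equiv^+_w x$ for $\mathcal L^+$.

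The next lemma is standard [11,12]. We include its short proof.

**Lemma 1.** *The following hold for $d,\mathcal L,\equiv$, and likewise for $d^+,\mathcal L^+,\equiv^+$.*

*(a) For every $\eta>0$, some formula $\psi$ is true of $(x,w)$ and has, for every $w'$, at most $n^{d(x\mid w)+\eta}$ solutions $(x',w')$. Hence $d(x\mid w)$ depends only on the formulas that $(x,w)$ satisfies.*

*(b) $d(x,z\mid w)=d(z\mid w)+d(x\mid z,w)$.*

*(c) For all $x,w,z$, there is $x'\equiv_w x$ with $d^+(x'\mid w,z)=d(x\mid w)$.*

**Proof.** (a) Take a rational $e$ strictly between $d(x\mid w)$ and $d(x\mid w)+\eta$. Some formula true of $x$ has fewer than $n^e$ solutions over $w$. Conjoin it with the statement that it has fewer than $n^e$ solutions.

(b) We omit $w$. The inequality $\le$ follows from (a). Conversely, let $(x,z)\in X$, and let $e<d(x\mid z)$ be rational. The set of $z'$ whose fiber in $X$ has at least $n^e$ points is definable and contains $z$. So $\dim X\ge d(z)+e$.

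(c) A set that is definable over $w$ and contains $x$ has dimension at least $d(x\mid w)$. It is therefore not covered by finitely many sets of dimension less than $d(x\mid w)$. By saturation, some $x'$ lies in all sets of the first kind and avoids all sets of the second kind that are $\mathcal L^+$-definable over $(w,z)$. Then $d(x\mid w)\le d^+(x'\mid w,z)\le d(x'\mid w)=d(x\mid w)$. □

Let $I(x;z\mid w)=d(x\mid w)-d(x\mid z,w)$, and define $I^+$ from $d^+$. By Lemma 1(b), both are symmetric and non-negative, and they obey the chain rule of mutual information.

### 2.3. The Dense versus Random conjecture

We use the following conjecture, for randomized algorithms, in Section 7 only.

**Conjecture 1** ([7, Conjecture 1.5]). *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$, and let $h^{1+\beta}\le\nu^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $\nu$ vertices:*

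- *a random one, with edge probability $\nu^{\alpha-(r-1)}$;*
- *an adversarial one, in which some $h$ vertices induce average degree $h^\beta$.*

## 3. Problem definition and results

Fix a constant $K\ge1$. Throughout, $1\le k\le n$ and $\kappa=\log_n k$.

**Problem 1 (Budgeted harm).** *We are given a network, an integer $k$, and groups $\mathcal V_j\subseteq\mathcal V$ with budgets $B_j\ge n^{-K}$. Each node lies in at most $K$ groups. Find $S\subseteq\mathcal N$ that maximizes $\sigma_{\mathcal N}(S)$, subject to $|S|\le k$ and $\sigma_{\mathcal V_j}(S)\le B_j$ for all $j$.*

We denote the optimum by OPT. For a singleton group, the budget bounds an activation probability.

**Problem 2 (*ASR*-MAX [1]).** *Given a network, $k$, and $c\ge n^{-K}$, find $S\subseteq\mathcal N$ with $|S|\le k$ that maximizes*
$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c}.$$

Our two exponents are
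$$\gamma(\kappa)=\min\Big\{\frac3{10},\ \kappa-\frac{\kappa^2}2\Big\},\qquad
\gamma^*(\kappa)=\begin{cases}\kappa(1-\kappa),&\kappa\le1/2,\\ 1/4,&\kappa\ge1/2.\end{cases}$$

**Theorem 1.** *Fix $\varepsilon>0$. In every samplable live-edge model, a randomized polynomial-time algorithm for Problem 1 finds, with high probability, a seed-set $S$ such that*
$$|S|\le k,\qquad \sigma_{\mathcal N}(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT},\qquad \sigma_{\mathcal V_j}(S)\le O(n^{\gamma(\kappa)+\varepsilon})\,B_j\ \text{ for all }j.$$

**Theorem 2.** *Fix $\varepsilon>0$ and $T$. There is $\delta>0$ such that, in the IC model with deadline $T$ and out-degrees at most $n^\delta$, Theorem 1 holds with $\gamma^*$ in place of $\gamma$.*

**Corollary 1.** ASR*-MAX has a randomized polynomial-time $O(n^{\gamma(\kappa)+\varepsilon})$-approximation in the setting of Theorem 1, and an $O(n^{\gamma^*(\kappa)+\varepsilon})$-approximation in the setting of Theorem 2.*

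**Theorem 3.** *Assume Conjecture 1, and fix $\varepsilon>0$ and a rational $\kappa\in(0,1/2]$. No polynomial-time algorithm approximates* ASR*-MAX with $k=n^\kappa$ within a factor $n^{\kappa(1-\kappa)-\varepsilon}$. This holds even if $c=1$, out-degrees are bounded by a constant, and all edges go from $\mathcal N$ to $\mathcal V$ and have probability 1.*

## 4. Stable chains

We work in the ultraproduct of Section 2.2. In the application, $\mathcal L$ describes the input, $\mathcal L^+$ also knows an optimal solution, and $a$ is a typical seed of that solution.

Let $a$ be an element with $d(a)\le1$ and $d^+(a)\le\kappa\le 1$. Fix an integer $L$, and put $\beta_i=i/L$ and $\eta=1/L^2$. We write $\lesssim$ for an inequality that holds up to an additive $O(1/L)$. The implied constant depends only on the exponent that bounds the size of the structures.

Let $w_0\subseteq w_1\subseteq\dots\subseteq w_L$ be tuples, each extending the previous one, such that $w_L$ contains $a$. Put
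$$t_i=I(a;w_i\mid w_{i-1}),\qquad s_i=I^+(a;w_i\mid w_{i-1}),\qquad \lambda_i=s_1+\dots+s_i.$$
One may think of $w_i$ as naming a cluster of candidates that contains $a$. Then about $n^{\lambda_i}$ such clusters cover the solution. We call the chain *stable* if, for all $i$ and all tuples $m$,
$$s_i\le\beta_it_i,\qquad I^+(a;m\mid w_i)\ge\beta_i\,I(a;m\mid w_i)-\eta. \tag{1}$$

**Lemma 2.** *There is a stable chain with $w_0$ empty and with $a$ as the last coordinate of $w_L$. If $(w_i)$ is stable, then so is $(w_{\max(i,h)})$ for every $h$. Every stable chain satisfies*
$$\sum_i t_i\le1,\qquad \sum_i s_i\le\kappa,\qquad \sum_i|s_i-\beta_it_i|\le2/L. \tag{2}$$

**Proof.** Let $\Phi_i(w)=\beta_iI(a;w)-I^+(a;w)$. For $0<i<L$, choose an extension $w_i$ of $w_{i-1}$ such that $\Phi_i(w_i)$ is at least $\Phi_i(w_{i-1})$ and is within $\eta$ of the supremum over all extensions. This gives (1). Put $w_L=(w_{L-1},a)$. Then $s_L\le t_L$, because $d^+\le d$. The second condition in (1) is trivial for $i=0$ and $i=L$.

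In the chain $(w_{\max(i,h)})$, we have $s_i=t_i=0$ and $\beta_i\le\beta_h$ for $i\le h$, so (1) is preserved.

The first two sums in (2) telescope. Applying (1) at level $i-1$ with $m=w_i$ gives $s_i\ge\beta_it_i-t_i/L-\eta$, which proves the third bound. □

Stability concerns only $a$. The next lemma transfers it to any other element $y$, at a price that measures how much the solution reveals about $y$ once $a$ is known.

**Lemma 3.** *For every stable chain, every $y$, and all $h\le i$,*
$$I^+(y;w_i\mid w_h)\ \ge\ \beta_h\big[\,I(y;w_i\mid w_h)-d(y\mid a,w_h)+d^+(y\mid a,w_h)\,\big]-\eta.$$

**Proof.** We condition on $w_h$ throughout and omit it. By Lemma 1(c), there is $m\equiv^+_y w_i$ with $I^+(a;m\mid y)=0$. Put $\xi=I^+(y;m\mid a)$. The chain rule gives
$$I^+(a;m)=I^+(y;w_i)-\xi,\qquad I(a;m)\ge I(y;w_i)-I(y;m\mid a).$$
Moreover,
$$I(y;m\mid a)\le d(y\mid a)-d^+(y\mid a,m)=d(y\mid a)-d^+(y\mid a)+\xi.$$
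Substitute these into (1), and use $(1-\beta_h)\xi\ge0$. □

We now prove the main inequality. Think of $y$ as a unit of harm caused by $a$. Paying, in each of the $n^{\lambda_i}$ clusters of level $i$, for all units that look like $y$ costs $n^{\lambda_i+d(y\mid w_i)}$. The lemma finds a level at which this is affordable.

**Lemma 4.** *Let $(w_i)$ be stable. Suppose that $d^+(y'\mid w_0)\le R$ for every $y'\equiv_{a,w_0}y$, and put*
$$g=\min_i\,\big[\lambda_i+d(y\mid w_i)\big]-R.$$
*Then $g\lesssim\gamma(\kappa)$. If $d(y\mid a)=0$, then $g\lesssim\gamma^*(\kappa)$.*

**Proof.** *The case $d(y\mid a)=0$.* Let $x_i=I(y;w_i\mid w_{i-1})$, so that $d(y\mid w_h)=\sum_{i>h}x_i$. Summing Lemma 3 over consecutive levels gives $\sum_i\beta_ix_i\lesssim R$. Averaging over the levels $0,\dots,L-1$ gives
$$g+R\le\sum_i(1-\beta_i)s_i+\sum_i\beta_ix_i.$$
Hence $g\lesssim\sum_i\beta_i(1-\beta_i)t_i$. Put $\kappa'=\sum_i\beta_it_i\lesssim\kappa$. By (2) and the Cauchy–Schwarz inequality, $\sum_i\beta_i^2t_i\ge\kappa'^2$. So $g\lesssim\kappa'(1-\kappa')\lesssim\gamma^*(\kappa)$.

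*A family of inequalities for the general case.* For $u\in[0,1]$, write $w(u)=w_{\lfloor uL\rfloor}$ and
$$X(u)=d(y\mid w(u)),\qquad D(u)=d(y\mid a,w(u)),\qquad \Delta(u)=R-D(u).$$
The function $\Delta$ is non-decreasing. The definition of $g$ gives
$$X(u)\ge R+g-\sum_{\beta_i\le u}s_i. \tag{3}$$
Since $X(1)=D(1)$, it follows that
$$g\lesssim\sum_i\beta_it_i-\Delta(v)\qquad\text{for every }v\in[0,1]. \tag{4}$$

Let $\ell\in\{0,1,2\}$ and $0\le u_1\le\dots\le u_\ell\le v\le\theta\le1$, and put $u_{\ell+1}=v$. Let $\bar u(\beta)$ be the largest of $u_1,\dots,u_\ell$ that is smaller than $\beta$, or $0$ if there is none. We claim that
$$\theta g\ \lesssim\ (1-\theta)\Delta(v)+\sum_{p=1}^\ell u_p\big(\Delta(v)-\Delta(u_p)\big)+\sum_i F(\beta_i)\,t_i, \tag{5}$$
where
$$F(\beta)=\begin{cases}\beta\,(\theta-\bar u(\beta)),&\beta\le v,\\ \max\{\theta-\beta,0\},&\beta>v.\end{cases}$$

To prove (5), use Lemma 1(c) to choose $y'\equiv_{a,w(v)}y$ with $d^+(y'\mid w_L)=D(v)$. Then $d^+(y'\mid a,w_i)\ge D(v)$ for all $i$. For $i\ge\lfloor vL\rfloor$, both $d(y'\mid a,w_i)$ and $d^+(y'\mid a,w_i)$ equal $D(v)$.

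For the levels up to $v$, Lemma 3 gives, for each $p\le\ell$,
$$I^+\big(y';w(u_{p+1})\mid w(u_p)\big)\gtrsim u_p\big[X(u_p)-X(u_{p+1})-D(u_p)+D(v)\big]. \tag{6}$$

For $\beta_i>v$, put $x_i=I(y';w_i\mid w_{i-1})$. These numbers sum to $X(v)-D(v)$, and
$$0\le x_i\le t_i+I(y';w_i\mid a,w_{i-1})=t_i.$$
At these levels the last two terms in the bracket of Lemma 3 cancel. Therefore
$$d^+(y'\mid w(v))\gtrsim D(v)+\sum_{\beta_i>v}\beta_ix_i\ \ge\ D(v)+\theta\big(X(v)-D(v)\big)-\sum_{\beta_i>v}F(\beta_i)t_i. \tag{7}$$

The left-hand sides of (6) and (7) sum to at most $d^+(y'\mid w_0)\le R$. In the sum of the right-hand sides, the values $X(u_1),\dots,X(u_\ell),X(v)$ have the non-negative coefficients $u_1,u_2-u_1,\dots,\theta-u_\ell$, which add up to $\theta$. Substituting (3) and using (2) yields (5).

*The bound $3/10$.* Let $u$ be random, with density $1/(6u^3)$ on $[1/4,1/2]$. Independently, let $u'=1/2$ with probability $2/3$, and $u'=5/9$ otherwise. Then $\mathbb Eu=1/3$ and $\mathbb Eu'=14/27$. We take expectations in the four inequalities below, using $\Delta(u)\ge\Delta(0)$ and $\Delta(u')\ge\Delta(1/2)$.

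| Weight | Inequality | $u_1,\dots,u_\ell$ | $v$ | $\theta$ | Terms in $\Delta$ |
|---|---|---|---|---|---|
| $32/3$ | (5) | none | $0$ | $1/2$ | $\frac12\Delta(0)$ |
| $7$ | (5) | $u$ | $1/2$ | $2/3$ | $\frac23\Delta(\frac12)-\frac13\Delta(0)$ |
| $9$ | (5) | $u,u'$ | $2/3$ | $26/27$ | $\frac89\Delta(\frac23)-\frac{14}{27}\Delta(\frac12)-\frac13\Delta(0)$ |
| $8$ | (4) | | $2/3$ | | $-\Delta(\frac23)$ |

In the weighted sum all terms in $\Delta$ cancel. What remains is $\frac{80}3g\lesssim\sum_iV(\beta_i)t_i$, for a function $V$ that we now compute.

For $\beta\in[1/4,1/2]$, we have $\mathbb E\,\bar u(\beta)=\frac23-\frac1{6\beta}$ in the second and third rows. In the third row, $\mathbb E\,\bar u(\beta)$ equals $4/9$ on $(1/2,5/9]$ and $14/27$ on $(5/9,2/3]$. Thus
$$V(\beta)=\begin{cases}
\frac{16}3+\frac{32}3\beta,&0\le\beta\le\frac14,\\[2pt]
8,&\frac14\le\beta\le\frac12,\\[2pt]
\frac{14}3+\frac{17}3\beta,&\frac12<\beta\le\frac59,\\[2pt]
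\frac{14}3+5\beta,&\frac59<\beta\le\frac23,\\[2pt]
\max\{\frac{26}3-\beta,\ 8\beta\},&\frac23<\beta\le1.
\end{cases}$$
So $V\le8$ everywhere, and $g\lesssim3/10$ by (2).

*The bound $\kappa-\kappa^2/2$.* Add (5), with $\ell=0$ and $\theta=v$, to $1-v$ times (4). This gives
$$g\lesssim\sum_i\beta_it_i-v\sum_{\beta_i>v}\beta_it_i.$$
If $\kappa=0$, we are done. Otherwise, draw $v$ with density $\kappa^2/(2v^3)$ on $[\kappa/2,1]$, and put the remaining probability $\kappa^2/4$ on $v=0$. Then $\beta\,\mathbb E[v\mathbf 1_{v<\beta}]\ge\kappa\beta-\kappa^2/2$ for all $\beta\in[0,1]$. Hence
$$g\lesssim(1-\kappa)\sum_i\beta_it_i+\frac{\kappa^2}2\lesssim\kappa-\frac{\kappa^2}2.\qquad\square$$

## 5. The *RT* algorithm for set systems

A *set system* has at most $n$ *items*, each of which covers some *blue* and some *red* elements. The red elements are partitioned into classes, and class $j$ has an integer budget $r_j\ge1$. The numbers of elements and classes, as well as the budgets, are at most $n^{K'}$ for a constant $K'$. A set of items is *feasible* if it has size at most $k$ and covers at most $r_j$ elements of each class $j$. The *red degree* is the largest number of red elements that one item covers.

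Let $\mathcal L$ be the logic over the relations that describe the system: the sorts, covering, membership in a class, and a relation that joins class $j$ to $r_j$ auxiliary points. Given an integer $\tau\ge1$, the extra counting threshold is $(1-\varepsilon/2)\tau$.

A *scheme* consists of an integer $L$, rationals $e_1,\dots,e_L\in[0,1]$, and $\mathcal L$-formulas $\varphi_1,\dots,\varphi_L$, where the variables of each formula extend those of the previous one. We fix an enumeration of all schemes. The algorithm has a constant parameter $q$, and $\bar\gamma$ stands for $\gamma$ or $\gamma^*$.

> **Algorithm:** *RT* (Random Trees)
> **Input:** A set system, parameter $k$, integer $\tau$
> **Output:** A sequence of items
>
> 1. Perform Steps 2 to 5 independently $n$ times for each of the first $q$ schemes.
> 2. Create a root, labeled by the empty tuple.
> 3. For $i=1,\dots,L$, give each node of depth $i-1$ exactly $\lfloor n^{e_i}\rfloor$ children. Label them independently and uniformly by extensions of the parent's label that satisfy $\varphi_i$. Abandon the trial if there is no such extension.
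> 4. Scan the leaves. Append the last coordinate of a leaf to a sequence $W$ if it is an item that covers at least $(1-\varepsilon)\tau$ blue elements not yet covered by $W$.
> 5. Discard $W$ if it covers more than $n^{\bar\gamma(\kappa)+\varepsilon}r_j$ elements of some class $j$.
> 6. Return the remaining sequence that covers the most blue elements, or the empty sequence if none remains.

**Proposition 1.** *For all $\varepsilon\in(0,1)$ and $K'$, there is $q$ such that the following holds for $n>q$. Let $S$ be a non-empty feasible set in which each item* owns *$\tau$ of the blue elements that it covers, and no element is owned twice. Then, with probability at least $1-2^{-n}$, the output of* RT *with $\bar\gamma=\gamma$ covers at least $n^{-\varepsilon}\tau|S|$ blue elements. If the red degree is at most $n^{1/q}$, the same holds with $\bar\gamma=\gamma^*$.*

**Proof.** A trial *succeeds* if its sequence passes Step 5 and covers that many blue elements. Suppose that one of the two assertions fails for every $q$. Then for each $q$ there is an instance with $n>q$ on which each of the first $q$ schemes succeeds with probability less than $1/2$. For the second assertion, the instance also has red degree at most $n^{1/q}$. We construct one scheme that succeeds with probability at least $1/2$ on almost all of these instances, which is a contradiction.

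Form the ultraproduct, where $\mathcal L^+$ has additional relations for $S$ and for ownership. Now let $\kappa=\lim\log_nk$ and $\pi=\lim\log_n\tau$. By saturation, there is $a\in S$ with $d^+(a)=\dim S\le\kappa$. Take a stable chain for $a$ as in Lemma 2, with $L$ large in terms of $\varepsilon$ and $K'$. Then $\lambda_L=\dim S$.

*The scheme.* Let $\varphi_L$ be an $\mathcal L$-formula true of $w_L$. We specify it below as a finite conjunction. For $i=L,\dots,1$, choose a rational $f_i$ with
$$d(w_i\mid w_{i-1})-\eta\le f_i<d(w_i\mid w_{i-1}),$$
and let $\varphi_{i-1}$ say that there are at least $n^{f_i}$ extensions satisfying $\varphi_i$. By the definition of $d$, each $\varphi_i$ is true of $w_i$. So the sentence $\varphi_0$ holds in almost all instances, and in these no trial is abandoned. Choose rationals $e_i\ge0$ with $s_i-\eta\le e_i\le s_i$. The tree then has at least $|S|\,n^{-O(1/L)}$ leaves.

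*Loads.* For an element $x$ and a level $i$, define
$$\mu(x,i)=\max_{h\le i}\big[\lambda_i-\lambda_h-I(x;w_i\mid w_h)\big]=\lambda_i+d(x\mid w_i)-\min_{h\le i}\big[\lambda_h+d(x\mid w_h)\big].$$
Apply Lemma 1(a) for each $h\le i$ and take the conjunction. This gives a formula $\chi_{x,i}$, true of $(x,w_i)$, with the following property. For each $h\le i$, each $x'$ and each $w_h'$, at most $n^{d(w_i\mid x,w_h)+\eta}$ extensions $w_i'$ of $w_h'$ satisfy $\chi_{x,i}(x',w_i')$. We say that a node of depth $i$ with such a label *touches* $x'$.

**Claim.** *With probability $1-o(1)$, every $x'$ is touched by at most $n^{\mu(x,i)+O(1/L)}$ nodes.*

Condition on the label of a node of depth $h$. It has at most $n^{\lambda_i-\lambda_h}$ descendants of depth $i$. Each of them receives any given label with probability at most $n^{-d(w_i\mid w_h)+L\eta}$. So the expected number of them that touch $x'$ is at most $M=n^{\mu(x,i)+2/L}$.

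Let $N$ be the total number of nodes that touch $x'$, and expand $N^p$ as a sum over sequences of $p$ nodes. Any initial part of a sequence spans a rooted subtree with at most $pL+1$ nodes. The next node has its deepest ancestor within that subtree, possibly itself, at one of these nodes. Conditioning on the labels of the subtree and using the bound $M$, we obtain $\mathbb EN^p\le((pL+1)M)^p$. Markov's inequality gives $\Pr[N>Mn^\eta]=O(n^{-p\eta})$. For a large constant $p$, a union bound over $x'$ proves the claim.

*Red elements.* Let $y$ be any red element covered by $a$. Let $j$ be its class, and let $\rho=\lim\log_nr_j$. Choose $h\in\{0,\dots,L\}$ that minimizes $\lambda_h+d(j\mid w_h)$.

If $y'\equiv_{a,w_h}y$, then $a$ covers $y'$. Its class $j'$ has the same $\rho$, and $d(j'\mid w_h)=d(j\mid w_h)$. Since $S$ is feasible, $d^+(y'\mid j')\le\rho$. Hence
$$d^+(y'\mid w_h)\le R:=\rho+d(j\mid w_h).$$
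For the second assertion we also have $d(y\mid a)=0$. Lemma 4, applied to the chain $(w_{\max(i,h)})$, gives a level $i\ge h$ with
$$\lambda_i-\lambda_h+d(y\mid w_i)\lesssim\rho+d(j\mid w_h)+\bar\gamma(\kappa).$$
As $y$ determines $j$, this says that
$$\mu(j,i)+d(y\mid j,w_i)\lesssim\rho+\bar\gamma(\kappa). \tag{8}$$

Choose a formula $\psi_y$, true of $(y,w_i)$, such that $\psi_y(y',w_i')$ implies the following for the class $j'$ of $y'$:

- $\chi_{j,i}(j',w_i')$ holds;
- $r_{j'}\ge n^{\rho-\eta}$;
- at most $n^{d(y\mid j,w_i)+\eta}$ elements of class $j'$ satisfy $\psi_y(\cdot,w_i')$.

By the claim and (8), each class $j'$ has at most $n^{\bar\gamma(\kappa)+O(1/L)}r_{j'}$ elements that satisfy $\psi_y$ together with the label of some node of depth $i$.

By saturation, finitely many of the formulas $\psi_y$ account for all red elements covered by $a$. We include this statement about $w_L$ in $\varphi_L$. It then holds for every leaf. So the items of all leaves together pass Step 5 with probability $1-o(1)$.

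*Blue elements.* Call an element $z$ owned by $a$ *typical* if $d^+(z\mid w_L)\ge\pi-\eta$. In $\mathcal L^+$, the element $z$ determines its owner. So for all $h$,
$$d(z\mid w_h)\ge d^+(a\mid w_h)+d^+(z\mid a,w_h)\ge\lambda_L-\lambda_h+d^+(z\mid w_L).$$
Thus a typical $z$ satisfies
$$\mu(z,L)\le d(z\mid w_L)-\pi+\eta. \tag{9}$$

Let $Z$ be the set of blue elements covered by $W$. After Step 4, the item of every leaf covers fewer than $(1-\varepsilon)\tau$ blue elements outside $Z$. We distinguish two cases.

(I) *Some typical $z$ has $d(z\mid w_L)>\pi+2\eta$.* Take a rational $f$ between $d(z\mid w_L)-\eta$ and $d(z\mid w_L)$. The item $a$ covers at least $n^f\ge2\tau$ blue elements that satisfy $\chi_{z,L}(\cdot,w_L)$. Include this statement in $\varphi_L$. Then every leaf touches at least $n^f/2$ elements of $Z$. By the claim and (9), each element is touched by at most $n^{f-\pi+O(1/L)}$ leaves.

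(II) *Every typical $z$ has $d(z\mid w_L)\le\pi+2\eta$.* Each element owned by $a$ either is typical or lies in a set of dimension less than $\pi-\eta$ that is $\mathcal L^+$-definable over $w_L$. By saturation, finitely many formulas $\chi_{z,L}(\cdot,w_L)$ with $z$ typical account for at least $(1-\varepsilon/2)\tau$ blue elements covered by $a$. Include this statement in $\varphi_L$. Then every leaf touches, through one of these formulas, at least $\varepsilon\tau/2$ elements of $Z$. By the claim and (9), each element is touched by at most $n^{O(1/L)}$ leaves.

In both cases, double counting gives $|Z|\ge\tau|S|\,n^{-O(1/L)}$. The function $\bar\gamma$ is continuous, so for large $L$ the scheme succeeds with probability $1-o(1)$. This is the desired contradiction. □

We now call *RT* inside a greedy procedure with thresholds.

**Proposition 2.** *Fix $\varepsilon>0$ and $K'$, and let $G$ be the largest number of blue elements covered by a feasible set. A randomized polynomial-time algorithm finds, with high probability, at most $k$ items that cover at least $(1-1/e-\varepsilon)G$ blue elements and $O(n^{\gamma(\kappa)+\varepsilon})r_j$ elements of each class $j$. For some constant $q$, the same holds with $\gamma^*$ if the red degree is at most $n^{1/q}$.*

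**Proof.** For $n\le q$ we use exhaustive search. Otherwise we try all values of $G$ and keep the best result. Start with $A=\varnothing$. Let $E$ be $G$ minus the number of blue elements covered by $A$. While $|A|<k$ and $E>\varepsilon G$, perform the following round.

1. Delete the blue elements covered by $A$.
2. Run *RT* for every integer $\tau$ with $(1-\varepsilon)E/k\le\tau\le n^{K'}$.
3. Append to $A$ the output that covers the most blue elements, stopping if $|A|$ reaches $k$.

An optimal set covers at least $E$ remaining blue elements. Assign each of them to one of its items that covers it. The items that receive at least $(1-\varepsilon)E/k$ elements receive at least $\varepsilon E$ in total. Let their shares be $\tau_1\ge\tau_2\ge\cdots$. Then $p\,\tau_p\ge\varepsilon E/(1+\ln n)$ for some $p$.

Apply Proposition 1 to the first $p$ of these items, with $\tau=\tau_p$. It shows that a complete round decreases $E$ by at least an $\varepsilon n^{-\varepsilon}/(1+\ln n)$ fraction. So $O(n^\varepsilon\log n)$ rounds suffice, and we never perform more. By Step 5 of *RT*, the set $A$ covers $O(n^{\bar\gamma(\kappa)+3\varepsilon})r_j$ elements of class $j$.

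Each appended item decreases the current value of $E$ by at least $(1-\varepsilon)^2E/k$. At the end, either $E\le\varepsilon G$, or $|A|=k$ and $E\le e^{-(1-\varepsilon)^2}G$. Rescaling $\varepsilon$ completes the proof. □

## 6. From networks to set systems

We may assume that $B_j\le n$ for all $j$. We may also assume that $\mathrm{OPT}\ge1$, since otherwise the empty set is optimal.

**Proof of Theorem 1.** Draw $M$ independent samples of $(\Gamma(u))_u$. By Hoeffding's inequality and a union bound over all seed-sets, a polynomial $M\ge n^K$ suffices for the following to hold with high probability. All empirical spreads, over $\mathcal N$ and over every $\mathcal V_j$, are within $\varepsilon n^{-K}$ of their expectations.

The items are the nodes of $\mathcal N$. The blue elements are the pairs of a sample and a node of $\mathcal N$. Class $j$ consists of its own copies of the pairs of a sample and a node of $\mathcal V_j$, and $r_j=\lceil2MB_j\rceil$. An item covers a pair if it reaches that node in that sample. An optimal seed-set is feasible in this system. Proposition 2 now gives the theorem, after rescaling $\varepsilon$. □

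This construction has a large red degree even if the network is sparse. For Theorem 2, we therefore sample each path at a rate that matches its probability.

**Proof of Theorem 2.** We keep the blue elements from the previous proof. A *path* will mean a simple path of at most $T$ edges from $\mathcal N$ to $\mathcal V$. There are at most $n^{T+2}$ paths. For an edge set $A$, let $p(A)$ be the probability that all its edges are live.

Exclude every candidate that has a path $P$ to some $\mathcal V_j$ with $p(P)>B_j$, since it belongs to no feasible seed-set. Ignore the paths with $p(P)\le n^{-K-T-2}$, since together they contribute at most $n^{-K}\le B_j$ to any spread. Every other path has a *scale* $\omega\in\{1,\frac12,\frac14,\dots\}$, defined by $\omega/2<p(P)\le\omega$. There are $O(\log n)$ scales, and only those with $\omega<2B_j$ occur for group $j$.

Fix $j$ and $\omega$, and consider only paths of scale $\omega$ that end in $\mathcal V_j$. Let $f_{j,\omega}(S)$ be the expected number of nodes reached from $S$ by such a live path. Call a family $\mathcal P$ of paths *thin* if the following holds for every node $v$ and every edge set $A$, including $A=\varnothing$: at most $\lceil p(A)/\omega\rceil$ members of $\mathcal P$ end at $v$ and contain $A$. We use two facts.

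(I) *If $\mathcal P$ is a maximal thin family of paths from $S$, then $f_{j,\omega}(S)\le2^T\omega|\mathcal P|$.*

Indeed, each path $P$ from $S$ to $v$ contains a set $A$ for which the bound for $(v,A)$ is attained. This follows from maximality if $P\notin\mathcal P$, and we take $A=P$ otherwise. So $f_{j,\omega}(S)$ is at most the sum of $p(A)$ over these pairs $(v,A)$. Each term is at most $\omega$ times the number of members that end at $v$ and contain $A$, and each member is counted at most $2^T$ times.

(II) *The live members of a thin family $\mathcal P$ reach at least $2^{-T-2}\omega|\mathcal P|$ endpoints in expectation.*

Indeed, let $N_v$ count the live members that end at $v$. A subset $A$ of a path has $p(A)>\omega/2$, so $\lceil p(A)/\omega\rceil\le2p(A)/\omega$. Grouping pairs of paths by their intersection gives $\mathbb EN_v^2\le2^{T+1}\,\mathbb EN_v$. Hence $\Pr[N_v>0]\ge2^{-T-1}\,\mathbb EN_v$, and we sum over $v$.

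Let $H=\Theta(\log n)$ be a large enough integer. For every $v$ and $\omega$, draw $H/\omega$ live-edge graphs, all independently. The class $(j,\omega)$ has one red element for each $v\in\mathcal V_j$ and each graph drawn for $(v,\omega)$. An item covers this element if it has a live path of scale $\omega$ to $v$ in that graph. The budget of the class is $\lceil2HB_j/\omega\rceil$. Since $HB_j/\omega>H/2$, the Chernoff bound shows that a fixed optimal seed-set is feasible with high probability.

By (II) and the Chernoff bound, the paths of a thin family $\mathcal P$ cover at least $2^{-T-3}H|\mathcal P|$ red elements, except with probability $\exp(-2^{-T-5}H|\mathcal P|)$. There are at most $n^{(T+2)s}$ families of size $s$, so with high probability this holds for all thin families in all classes. By (I), every $S$ then covers at least
$$2^{-2T-3}\,\frac H\omega\,f_{j,\omega}(S)$$
elements of class $(j,\omega)$. A set that exceeds the class budgets by a factor at most $\alpha\ge1$ therefore satisfies
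$$\sigma_{\mathcal V_j}(S)\le B_j+\sum_\omega f_{j,\omega}(S)=O(\alpha\log n)\,B_j.$$

Finally, each item starts at most $Tn^{\delta T}$ paths. With high probability, each path is live in at most $2H$ of the graphs drawn for its endpoint and scale. So the red degree is $O(n^{\delta T}\log n)$. For $\delta=1/(2qT)$ and large $n$, the second part of Proposition 2 applies. □

**Proof of Corollary 1.** Use the single group $\mathcal V$, and try the budgets $B=c,2c,4c,\dots$ until $B\ge n$. Let $S^*$ be optimal for *ASR*-MAX. One of the budgets satisfies $\sigma_{\mathcal V}(S^*)\le B\le2(\sigma_{\mathcal V}(S^*)+c)$. For this budget, the output has a numerator within a constant factor of that of $S^*$, and a denominator within a factor $O(n^{\bar\gamma(\kappa)+\varepsilon})$. Since $c\ge n^{-K}$, we can estimate the *ASR* of every output within a factor 2 by sampling, and return the best. □

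## 7. The lower bound

The reduction follows the approach of [7] to Minimum $k$-Union.

**Proof of Theorem 3.** Choose an integer $A>\max\{2,2/\varepsilon\}$ such that $t=\kappa A$ is an integer. Apply Conjecture 1 with
$$r=t(A+t+1),\qquad\alpha=A-1,\qquad\beta=A-2,\qquad h=\lfloor\nu^\kappa\rfloor.$$
These parameters are admissible, because $\kappa\le1/2$. If the hypergraph has more than $\nu^A/2$ edges, we answer "dense". In the random case this happens with probability $o(1)$.

Otherwise, create a non-vulnerable node for each hyperedge and a vulnerable node for each set of $t$ vertices. Join each hyperedge to its $t$-subsets with probability 1. Add isolated vulnerable nodes until $n=\nu^A$, and put $k=\nu^t=n^\kappa$ and $c=1$.

In the dense case, select $\Theta(h^{A-1})\le k$ hyperedges inside the $h$ special vertices. They reach at most $h^t$ vulnerable nodes. So the optimum is $\Omega(n^{\kappa(1-\kappa)}/\nu)$.

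In the random case, fix a family of $s$ sets of size $t$, where $1\le s\le\nu^{t-1}$. At most $s^{r/t}$ sets of size $r$ have all their $t$-subsets in the family. The expected number of hyperedges among them is at most
$$\nu^{r-r/t}\cdot\nu^{A-r}=\nu^{-t-1}.$$
So the probability that there are at least $s$ such hyperedges is at most $\nu^{-(t+1)s}$. There are at most $\nu^{ts}$ families of size $s$. By a union bound, with probability $1-o(1)$ every seed-set $S$ satisfies $\sigma_{\mathcal V}(S)\ge\min\{|S|,\nu^{t-1}\}$. As $\sigma_{\mathcal N}(S)=|S|\le\nu^t$, the optimum is at most $\nu$.

In the dense case, an $n^{\kappa(1-\kappa)-\varepsilon}$-approximation returns a seed-set with *ASR* at least $\Omega(\nu^{\varepsilon A-1})$. This exceeds $\nu$ for large $\nu$, so the algorithm distinguishes the two cases. □

## 8. Related work

The algorithm of Chen et al. [1] attains a $(1-1/e)(\sigma_{\mathcal V}(S^*)+c)/(|\mathcal V|+c)$ fraction of the optimal *ASR*. Sigalas et al. [3] study a deterministic one-step variant and obtain an $\Omega(k/n)$ fraction on graphs of bounded degree. Loukides and Gwadera [18] protect individual vulnerable nodes by deleting edges after the seeds are fixed. For general submodular costs, the known bounds of about $\sqrt n$ for ratios [6] and for knapsack constraints [5] rest on the ellipsoidal approximation of [4]. The factor $1-1/e$ is optimal even without vulnerable nodes, unless P = NP [16].

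The closest results concern set systems. Chlamtáč, Dinitz and Makarychev [7] give an $O(m^{1/4+\varepsilon})$-approximation for Minimum $k$-Union with $m$ sets, where the benefit is simply the number of selected sets. The exponent $\kappa(1-\kappa)$ originates in their work and in the log-density framework of [9]. Evidence for Conjecture 1 is given in [10]. Chlamtáč, Makarychev and Vakilian [8] give an $\tilde O(m^{1/3})$-approximation for Red-Blue Set Cover. On instances of size polynomial in $m$, repeating Proposition 2 improves this exponent to $3/10+\varepsilon$. Neither [7] nor [8] combines a coverage objective with a cardinality constraint, and both have a single budget.

Several of our tools come from elsewhere. Coarse dimension is taken from model theory [11,12]. Stable chains are modeled on Harder–Narasimhan filtrations [14]. The independent copy in Lemma 3 is the device of Zhang and Yeung [13], and it plays the role of the backbone step in [7,9]. Sampling a tree from the root down resembles the rounding of [19], and greedy selection with thresholds appears in [15].

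## 9. Concluding remarks

We showed that $k$ seeds can keep the classical guarantee on the spread while respecting inverse-polynomial or larger harm budgets, for individuals and for groups, up to a factor $O(n^{3/10+\varepsilon})$. For independent cascades with a constant deadline and out-degrees $n^{o(1)}$, we determined the optimal exponent for $k\le\sqrt n$, assuming Conjecture 1.

We did not close the gap between $1/4$ and $3/10$ for general networks. The entire loss comes from the term $d(y\mid a,w_h)-d^+(y\mid a,w_h)$ in Lemma 3, and any better bound in Lemma 4 would carry over to Theorem 1. It would also be useful to replace the enumeration of schemes by an explicit construction with a practical running time.
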